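# When Does a Black-box Server Help? Exact Byzantine Error Floors in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can hide its behavior from Byzantine clients. Zhao et al. argue that this lowers the impact of an attack from a maximum to an expectation, comparing servers that draw from a fixed set of aggregation rules. We ask whether secrecy also helps a server that is otherwise optimal. For smooth nonconvex losses with uniformly bounded heterogeneity, we characterize the smallest gradient norm that white-box and black-box servers can guarantee. The two floors differ exactly when the white-box floor exceeds the heterogeneity bound. If the target is the average benign loss, this happens once the number $h$ of malicious clients passes one third of the total $n$, up to one client. If the target is a population loss, it happens with a single attacker. Attacks then multiply the white-box floor by exactly $1+2h/n$, and the black-box floor by only $1+O(h^2/n^2)$. The separation holds in every dimension and for any number of rounds. It also shows that guarantees in expectation cannot be boosted to arbitrarily high confidence.

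## 1 Introduction

In federated learning (FL), a server trains a model from updates computed by its clients [2]. Since some clients may be malicious, the server usually combines the updates with a robust rule such as Krum [3] or the median [4]. With heterogeneous data, no rule removes the effect of an attack, and training stalls at an error floor. Recent studies determine such floors up to constant factors [5–10].

Zhao et al. [1] study a *black-box server*, which keeps its rule secret and may draw it at random from a candidate set. They argue that this replaces the worst attack impact by an expected one. Their comparison leaves open whether a better public rule would do equally well. We therefore ask: *can a black-box server guarantee an accuracy that no white-box server can?*

For one aggregation the answer is no. By Jensen's inequality, the expectation of a random rule has squared error no larger than the rule's expected squared error. For a training run this argument fails, because the gradient norm is not convex in the model. The convergence theorem of [1] bounds an average over iterates, so it describes a randomly selected iterate. A white-box server must name one model that is good whichever clients are benign.

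We show that the second task can be strictly harder, and we determine when.

- The black-box floor is the error of the best aggregation rule. The white-box floor is the error of the best *fixed weighting*, and it does not depend on the dimension (Theorems 1 and 2).
- The floors coincide below an explicit threshold and differ above it (Theorem 3). For three natural training targets, the thresholds are $h=n/3$, $h=n/4$ and $h=0$.
- Under the heterogeneity assumption of [1] alone, the optimal attack impact is linear in $h/n$ for a white-box server and at most quadratic for a black-box server (Theorem 4).

To our knowledge, this is the first separation between the error floors of optimal deterministic and randomized Byzantine-robust servers. The floors are always within a factor of two, so bounds with unspecified constants cannot detect it.

## 2 Preliminary

**Federated Learning.** There are $n$ clients. An unknown set $H$ of $m=n-h$ clients is benign, where $0\le h<n/2$. We write $\theta=h/m$. Each $i\in H$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and the server seeks a stationary point of a target $\mathcal F$.

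**Byzantine Attacks in FL.** In each round the server broadcasts a model $x$ and receives reports $g=(g_1,\dots,g_n)$. A benign client reports $\nabla f_i(x)$. The others may collude and report anything. After a bounded number of rounds the server outputs $\hat x$. We write $\bar g_S$ for the mean of the reports in a set $S$.

**Assumptions.** We use the following conditions.

**Assumption 1 (Smoothness and initial gap).** Each $\phi\in\{\mathcal F\}\cup\{f_i:i\in H\}$ has an $L$-Lipschitz gradient and satisfies $\phi(0)-\inf\phi\le\Delta$.

**Assumption 2 (Bounded data heterogeneity).** For given $G>0$ and $b\in[0,1]$, and for all $x$,

$$\|\nabla f_i(x)-\nabla\mathcal F(x)\|\le G\quad(i\in H),\qquad \Big\|\frac1m\sum_{i\in H}\nabla f_i(x)-\nabla\mathcal F(x)\Big\|\le bG .$$

The first inequality is Assumption 3 of [1]. The parameter $b$ describes the target:

- $b=0$: the target is the average benign loss, the usual convention.
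- $b=\theta$: the target is the average of the true losses of all $n$ clients, each obeying the first inequality. This is the attack-free `Fedavg` objective.
- $b=1$: the second inequality is redundant, and the target is a population loss close to every benign loss.

Both floors scale linearly with $G$, so **we take $G=1$ from here on**.

## 3 Optimal Byzantine Robustness with and without a Black-box Server

### 3.1 `Attack and Defense` Model

A server is any algorithm that knows $n,h,b,L,\Delta$. It may use the full history and unlimited computation.

A *white-box server* is deterministic. This includes a randomized server whose seed is exposed in advance. A *black-box server* has a private seed. The instance and the attack strategy are chosen independently of the seed, although the attack may adapt to every broadcast. The floors are

$$\mathsf W_d=\sup_{L,\Delta}\ \inf_{\text{white-box}}\ \sup\ \|\nabla\mathcal F(\hat x)\|,\qquad \mathsf B_d=\sup_{L,\Delta}\ \inf_{\text{black-box}}\ \sup\ \big(\mathbb E\|\nabla\mathcal F(\hat x)\|^2\big)^{1/2}.$$

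The inner suprema range over instances and attacks. The infima range over servers with any finite number of rounds. Clearly $\mathsf B_d\le\mathsf W_d$.

For a set $S$ of $m$ clients, let

$$I_S(g)=\{\mu:\ \|g_i-\mu\|\le1\text{ for all }i\in S,\ \ \|\bar g_S-\mu\|\le b\}.$$

This compact convex set contains the possible true gradients if $S$ is benign. Put $X(g)=\bigcup_S I_S(g)$. Any two $m$-sets share a client, so $X(g)$ has diameter at most $2$.

### 3.2 Static Defense Strategies

Let $\mathcal P$ be a nonempty family of $m$-sets, thought of as the hypotheses not yet refuted. Let $U$ be their union, and let $V=U\sqcup\mathcal P$ index both clients and hypotheses. For $y\in\mathbb R^V$, read the client coordinates as scalar reports and define

$$Y(\mathcal P)=\{y\in\mathbb R^V:\ y_S\in I_S(y)\text{ for all }S\in\mathcal P,\ \text{ and }\ 0\in I_S(y)\text{ for some }S\in\mathcal P\}.$$

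Thus $y$ lists the reports and one explanation for each hypothesis, in a situation where the true gradient may be zero. The set $Y(\mathcal P)$ is a finite union of polytopes. With $w$ ranging over probability vectors on $V$, put

$$\rho(\mathcal P)=\min_w\ \max_{y\in Y(\mathcal P)}\langle w,y\rangle,\qquad \rho=\max_{\mathcal P}\rho(\mathcal P).$$

Each $\rho(\mathcal P)$ is the value of a linear program, in which the weights are chosen before the reports.

**Theorem 1 (White-box Floor).** *For every $d\ge1$, $\mathsf W_d=\rho$.*

*Moreover, for every $R<\rho$ there are finitely many instances, with targets $\mathcal F_1,\dots,\mathcal F_N$ and identical reports at every point, such that*

$$\max_{k\le N}\|\nabla\mathcal F_k(x)\|\ge R\qquad\text{for all }x\in\mathbb R^d .$$

The second statement also limits black-box servers. On one of these instances, any server has error at least $R$ with probability at least $1/N$, however long it runs. The attackers only need to follow the protocol on poisoned losses.

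The server that attains $\rho$ in general takes time exponential in $n$. Appendix A gives a polynomial-time server, `Audited Fedavg`, which is optimal in the settings of Theorems 3(ii) and 4.

**Proposition 1.** *For $\varepsilon>0$, `Audited Fedavg` stops within $1+\frac{2nL\Delta}{(n-2h)\varepsilon^2}$ rounds. Its error is at most $\frac{b+\theta}{1-\theta}+\varepsilon$ with the distance filter, and at most $1+\frac{2h}{n}+\varepsilon$ with the pair filter.*

### 3.3 Dynamic Defense Strategies

Let $r_d$ be the supremum of the radius of the smallest ball enclosing $X(g)$, over reports in $\mathbb R^d$ with $X(g)\ne\emptyset$. This is the optimal error of a single aggregation.

**Theorem 2 (Black-box Floor).** *For every $d\ge1$, $\mathsf B_d=r_d$. Run gradient descent for $T$ rounds with step $1/L$, using the center of the smallest ball enclosing $X(g)$, and output a uniformly random iterate. Then*

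$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le r_d^2+2L\Delta/T .$$

*In addition, $r_d\ge r_1=\min\{1,\frac{b+\theta}{1-\theta}\}$.*

The proof uses standard arguments. It shows that one secret integer suffices, namely the index of the returned iterate. The aggregation rule and the distribution of the seed can both be public. In particular, once the server's coins are private, hiding the candidate set as in [1] gives no further worst-case gain.

### 3.4 White-box Servers v.s. Black-box Servers

**Theorem 3 (Threshold for Secrecy).** *The following hold in every dimension $d\ge1$.*

1. *(i) $\mathsf B_d<\mathsf W_d$ if and only if $\rho>1$. In all cases, $\mathsf W_d\le2\mathsf B_d$.*
2. *(ii) If $b+2h/m\le1$, then $\mathsf B_d=\mathsf W_d=\frac{b+\theta}{1-\theta}$.*
3. *(iii) If $b+2(h-2)/m\ge1$, then $\mathsf B_d<\mathsf W_d$.*

Part (i) covers all parameters. For fixed $n$ and $b$, the explicit tests (ii) and (iii) decide all but at most two values of $h$. Together with Theorem 4 below, they give the following picture.

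| Target | Secrecy is useless if | Common floor | Secrecy strictly helps if |
|---|---|---|---|
| Benign average ($b=0$) | $3h\le n$ | $h/(n-2h)$ | $3h\ge n+4$ |
| All-client average ($b=\theta$) | $4h\le n$ | $2h/(n-2h)$ | $4h\ge n+4$ |
| Population ($b=1$) | $h=0$ | $1$ | $h\ge1$ |

The main difficulty is in (i). The value $r_d$ can grow with $d$ while $\rho$ stays fixed, so the gap might close in high dimension. Appendix B.3 rules this out.

For the population target we also obtain the size of the gap.

**Theorem 4 (Linear v.s. Quadratic Impact).** *Let $b=1$ and $h\ge1$.*

1. *(i) $\mathsf W_d=1+2h/n$ for every $d$.*
2. *(ii) $\mathsf B_1=1$, and $\mathsf B_d\le(1-\theta^2)^{-1/2}$ for every $d$. If $d\ge\lceil n/h\rceil-1$, then $\mathsf B_d\ge(1-h^2/n^2)^{-1/2}$. If in addition $h$ divides $n$, then $\mathsf B_d=(1-\theta^2)^{-1/2}$.*
3. *(iii) A black-box server can achieve error $1+\sqrt{2L\Delta/T}$ with probability at least $1-h/n$. If $n/h$ is an integer and at least $4$, no server can guarantee, for all $L,\Delta$, an error $R<1+2h/n$ with probability above $1-h/n$.*

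Without attackers both floors equal $1$. In analogy with the metric of [1], call the excess over this value the *negative impact*. It equals $2h/n$ for the best white-box server. For the best black-box server in high dimension, it is $(\frac12+o(1))(h/n)^2$ as $h/n\to0$.

Part (iii) locates the confidence level at which the advantage disappears. Taking $d=1$ and $h/n\to1/2$ shows that the factor two in Theorem 3 is best possible.

## 4 Case Study

**A Cyclic Attack.** Take $n=4$, $h=1$, $b=1$ and $d=1$. Cut the positive half-line into blocks labeled $1,2,3,4,1,2,\dots$, and ignore the short transitions between blocks. On block $k$, client $k$ reports slope $3/2$ and the others report $-1/2$. Each client's slope averages to zero, so its loss stays bounded. Yet three clients always advise moving right.

If client $k$ is malicious, the true slope may be $-3/2$ on block $k$ and $1/2$ on the other blocks. This also averages to zero and satisfies Assumption 2. Wherever a white-box server stops, one of the four instances gives it error $3/2$. A uniformly random block has mean squared error $3/4$ in each instance.

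**Negative Impact.** The table evaluates Theorem 4 for $d\ge n/h-1$.

| Malicious fraction | 2.5% | 5% | 10% | 25% |
|---|---|---|---|---|
| Best white-box server | 0.05 | 0.10 | 0.20 | 0.50 |
| Best black-box server | 0.00033 | 0.0014 | 0.0062 | 0.061 |

## 5 Related Works

**Robust Aggregation Rules and Error Floors.** Order-optimal floors under mean-square heterogeneity appear in [5–9]. For uniform heterogeneity, the closest work is by Peng et al. [10]. They prove the lower bound $\min\{h/(n-2h),1\}$ for a single aggregation with $b=0$. Our lower bound on $r_1$ extends theirs to all $b$. Theorem 3 shows that their value is the exact training floor when $3h\le n$, and that no deterministic server attains it when $3h\ge n+4$.

The upper bound in Theorem 4(ii) is Minsker's inequality for the geometric median [13]. Cambus et al. [14] study a related minimax rule over the balls of all possible benign sets. `Audited Fedavg` borrows farthest-point removal from FABA [15], and running inner-product statistics from Alistarh et al. [16]. Discarding conflicting pairs is folklore.

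**Randomization Enhanced Robustness.** MixTailor [11] and Zhao et al. [1] randomize over a given set of rules. Pinot et al. [19] show benefits of randomization for adversarial classification. Ghadimi and Lan [12] analyze a randomly selected iterate and boost its confidence through a validation phase. Theorem 1 shows that Byzantine clients can make such boosting impossible at the same floor.

Deterministic and randomized methods are known to differ in oracle complexity, both for smooth univariate problems [17] and for nonsmooth problems [18, 20]. Like the construction in [17], ours restores lost function value on selected intervals. Those lower bounds hide information at unqueried points, whereas ours holds even if the server receives every reported function in full.

## 6 Conclusions

Secrecy lowers the optimal Byzantine error floor exactly when a white-box server cannot keep the error within the heterogeneity bound. Below the threshold of Theorem 3(ii), a public, audited form of `Fedavg` matches every black-box server. Above the threshold, a secret choice of the returned iterate does strictly better than any deterministic server.

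Our upper bounds assume exact gradients and full participation. The lower bounds also apply under bounded gradient variance, which permits zero noise. For $b<1$ above the threshold, we characterize both floors and prove that they differ, but we have no closed form for the gap.

## References

[1] F. Zhao, Y. Xie, X. Ren, B. Ding, S. Yang, Y. Li. Understanding Byzantine robustness in federated learning with a black-box server. arXiv:2408.06042.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS 2017.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS 2017.

[4] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML 2018.

[5] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR 2022.

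[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591.

[7] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.

[8] B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179.

[9] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

[10] J. Peng, W. Li, S. Vlaski, Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647.

[11] A. Ramezani-Kebrya et al. MixTailor: Mixed gradient aggregation for robust learning against tailored attacks. arXiv:2207.07941.

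[12] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[13] S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.

[14] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887.

[15] Q. Xia, Z. Tao, Z. Hao, Q. Li. FABA: An algorithm for fast aggregation against Byzantine attacks in distributed neural networks. IJCAI 2019.

[16] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS 2018.

[17] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.

[18] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300.

[19] R. Pinot et al. Randomization matters: How to defend against strong adversarial attacks. ICML 2020.

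[20] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

## Appendix A: `Audited Fedavg`

The server keeps an active set $A$, initially $[n]$, and accounts $a_i$, initially $0$. It starts at $x=0$. Let $\bar g$ denote the mean report over the current active set, and put

$$a_i^+=a_i-\frac{\langle g_i,\bar g\rangle}{L}+\frac{\|\bar g\|^2}{2L}.$$

The server uses one of two filters throughout the run.

- *Distance filter:* if $\max_{i\in A}\|g_i-\bar g\|>\frac{1+b}{1-\theta}$, remove one farthest client.
- *Pair filter:* if two active reports are more than $2$ apart, remove both clients.

Each round proceeds as follows.

1. Collect the reports at $x$.
2. Apply the filter, or remove a client with $a_i^+<-\Delta$. Recompute $\bar g$ and repeat until neither test applies. Removals are permanent.
3. If $\|\bar g\|\le\varepsilon$, output $x$. Otherwise set $x\leftarrow x-\bar g/L$ and $a_i\leftarrow a_i^+$.

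**Proof of Proposition 1.** By smoothness and induction, an active benign client satisfies $a_i^+\ge f_i(x-\bar g/L)-f_i(0)\ge-\Delta$. So the account test removes only malicious clients.

For the distance filter, suppose $H\subseteq A$ and let $D=\max_{i\in A}\|g_i-\bar g\|$. Since $\sum_{i\in A}(g_i-\bar g)=0$, we have $\|\bar g_H-\bar g\|\le\theta D$. Hence $\|\bar g-\nabla\mathcal F(x)\|\le b+\theta D$. If a farthest client is benign, then $D\le1+b+\theta D$, and the filter does not apply. Thus $H\subseteq A$ always holds. After step 2,

$$\|\bar g-\nabla\mathcal F(x)\|\le b+\theta\,\frac{1+b}{1-\theta}=\frac{b+\theta}{1-\theta}.$$

For the pair filter, each removed pair contains a malicious client. After $p$ pairs, at least $m-p$ benign and at most $h-p$ malicious clients remain. The malicious fraction is therefore at most $\frac{h-p}{n-2p}\le\frac hn$. After step 2, each active malicious report is within $2$ of a benign one, and hence within $3$ of $\nabla\mathcal F(x)$. So $\|\bar g-\nabla\mathcal F(x)\|\le1+2h/n$.

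In both cases $|A|\ge n-2h$. The sum $\sum_{i\in A}(a_i+\Delta)$ starts at $n\Delta$ and has nonnegative terms, so removals do not increase it. Each move lowers it by $|A|\,\|\bar g\|^2/(2L)\ge(n-2h)\varepsilon^2/(2L)$. This bounds the number of rounds. ∎

## Appendix B: Detailed Derivations

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $w$ attain $\rho(\mathcal P)$. In any dimension, let $y_i=g_i$ for $i\in U$ and $y_S\in I_S(g)$ for all $S\in\mathcal P$. Then $\|\sum_{v\in V}w_vy_v-\mu\|\le\rho(\mathcal P)$ for every $\mu\in\bigcup_{S\in\mathcal P}I_S(g)$.*

*Proof.* For each unit vector $u$, the vector $(\langle y_v-\mu,u\rangle)_{v\in V}$ belongs to $Y(\mathcal P)$. ∎

**Upper bound.** Fix $\varepsilon>0$. The server runs in epochs, starting with the family $\mathcal P$ of all $m$-sets. At the start of an epoch it computes optimal weights $w$ for $\mathcal P$, sets $x=0$, and sets $a_v=0$ for all $v\in V$. Write $I_i(g)=\{g_i\}$ for a client $i$. In each round, after collecting the reports, it proceeds as follows.

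1. Delete each $S\in\mathcal P$ for which $I_S(g)=\emptyset$, or $a_S<-\Delta$, or $a_i<-\Delta$ for some $i\in S$. If anything is deleted, begin a new epoch.
2. Otherwise, let $q$ be the point of least norm in the Minkowski sum $C=\sum_vw_vI_v(g)$. If $\|q\|\le\varepsilon$, output $x$.
3. Otherwise, move by $s=-\frac{\varepsilon}{L}\frac{q}{\|q\|}$, and add $\max_{y\in I_v(g)}\langle y,s\rangle+\frac L2\|s\|^2$ to each $a_v$.

We have $\nabla\mathcal F(x)\in I_H(g)$. Smoothness then gives $a_H\ge\mathcal F(x)-\mathcal F(0)$, and $a_i\ge f_i(x)-f_i(0)$ for $i\in H$. So $H$ is never deleted. By Lemma 1, the output has error at most $\rho+\varepsilon$.

Since $C$ is convex, $\max_{c\in C}\langle c,s\rangle=-\varepsilon\|q\|/L$. Each move therefore lowers $\sum_vw_va_v$ by at least $\varepsilon^2/(2L)$. Once this sum is below $-\Delta$, some hypothesis is deleted. Hence each epoch lasts at most $2L\Delta/\varepsilon^2+2$ rounds, and there are at most $\binom nh$ epochs.

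**Lower bound.** We may assume $0<R<\rho=\rho(\mathcal P)$. By the minimax theorem, some point of $\operatorname{conv}Y(\mathcal P)$ has all coordinates at least $\rho$. Approximate its convex weights by rationals, and repeat the resulting list many times. Since $Y(\mathcal P)$ is bounded, we obtain $y^1,\dots,y^N\in Y(\mathcal P)$ with

$$\frac1N\sum_l y_i^l>R\quad(i\in U),\qquad \frac1N\sum_{l\ne k}y_S^l>R\quad(S\in\mathcal P,\ k\le N).\tag{1}$$

Choose $S_k\in\mathcal P$ with $0\in I_{S_k}(y^k)$. Choose a Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes at both ends. Take its integral so close to $1$ that (1) still holds after the left sides are multiplied by $\int\chi$.

For an integer $p\ge0$, give the block $[p,p+1]$ the type $k\in[N]$ with $k\equiv p+1\pmod N$. On this block set

$$\phi_v(t)=\chi(t-p)\,y_v^k-R\qquad(v\in V).$$

For $t\le0$ set $\phi_v(t)=-R$. Each client $i\in U$ reports the gradient of $f_i(x)=\int_0^{x_1}\phi_i$. All other clients report zero.

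In instance $k$, the benign set is $S_k$ and the target is $\mathcal F_k(x)=\int_0^{x_1}\psi_k$. Here $\psi_k=-R$ on blocks of type $k$, and $\psi_k=\phi_{S_k}$ elsewhere.

The relation $\mu\in I_S(y)$ is preserved by a common scaling in $[0,1]$ and a common translation. So Assumption 2 holds. All slopes equal $-R$ at block boundaries, so they are Lipschitz. Every $f_i$ and $\mathcal F_k$ is nonnegative for $x_1\le0$ and, by (1), gains value over each period on $x_1\ge0$. So Assumption 1 holds for some finite $L,\Delta$.

Finally, at every $t$ some $\psi_k(t)$ equals $-R$. A deterministic server has the same output in all $N$ instances, so $\mathsf W_d\ge R$. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Let $Q$ be the center used at $x$. Then $\|Q-\nabla\mathcal F(x)\|\le r_d$, and smoothness gives

$$\mathcal F(x-Q/L)\le\mathcal F(x)-\frac{1}{2L}\|\nabla\mathcal F(x)\|^2+\frac1{2L}\|Q-\nabla\mathcal F(x)\|^2 .$$

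Sum over the $T$ rounds. The output index is independent of the iterates, so the stated bound follows.

**Lower bound.** The center of a smallest enclosing ball is a convex combination of at most $d+1$ points of the set on its boundary. These points have the same enclosing radius as the whole set.

It follows that $r_d$ is attained. Indeed, it suffices to maximize over $g$ and $d+1$ points $\mu_j\in I_{S_j}(g)$. After translating $\mu_1$ to $0$ and replacing unused reports by $0$, these data range over a compact set.

Take a maximizing $g$, and translate the center of its ball to $0$. There are points $\mu_j\in I_{S_j}(g)$ of norm $r_d$ and a probability vector $\lambda$ with $\sum_j\lambda_j\mu_j=0$. Let client $i$ report the gradient of $\frac12\|x+g_i\|^2$. In instance $j$, take $H=S_j$ and $\mathcal F(x)=\frac12\|x+\mu_j\|^2$. The output has the same distribution in all instances, and

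$$\sum_j\lambda_j\,\mathbb E\|\hat x+\mu_j\|^2=\mathbb E\|\hat x\|^2+r_d^2\ge r_d^2 .$$

**The value of $r_1$.** Let $a=\min\{1,\frac{b+\theta}{1-\theta}\}$ and, for $h\geq 1$, let $s=\min\{1+a,a/\theta\}$. Let $h$ clients report $s$, let $h$ report $-s$, and let the rest report $0$. We have $a\le1$, $0\le s-a\le1$ and $0\le a-\theta s\le b$. Hence $\pm a\in X(g)$. For $h=0$, all-zero reports give the same conclusion. So $r_d\ge r_1\ge a$.

Conversely, the diameter bound gives $r_1\le1$, and Proposition 1 gives $r_1\le\mathsf W_1\le\frac{b+\theta}{1-\theta}$. ∎

### B.3 Proof of Theorem 3

**Lemma 2.** *If $r_d>1$, then $\rho>r_d$.*

*Proof.* Write $r=r_d$, and take $g,\mu_j,S_j,\lambda$ as in B.2. Keep an inclusion-minimal collection $\mu_1,\dots,\mu_N$ whose convex hull contains $0$. Write $\mu_j=ru_j$.

By minimality, all $\lambda_j$ are positive, and every linear relation among the $u_j$ is a multiple of $\lambda$. Also $N\ge3$, because antipodal points would be at distance $2r>2$. In particular, any two of the $u_j$ are linearly independent. The triangle inequality gives $\lambda_j\le1/2$.

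Let $U=\bigcup_kS_k$, and put $J(i)=\{k:i\in S_k\}$ for $i\in U$. Since $\|g_i-\mu_k\|\le1<r$,

$$\langle g_i,u_k\rangle>0\qquad(k\in J(i)).\tag{2}$$

As $\sum_k\lambda_ku_k=0$, it follows that $J(i)\ne[N]$.

*Step 1: aligned clients.* Call $(j,k,\sigma)$ an *alignment* of client $i$ if $k\in J(i)$, $\sigma=\pm1$, and $g_i=ru_k+\sigma u_j$. We prove three facts.

- (a) Each client has at most one alignment.
- (b) If $i$ has alignment $(j,k,\sigma)$ and $j\in J(i)$, then $J(i)=\{j\}$.
- (c) If $i$ has alignment $(j,k,\sigma)$, then $J(i)\ne[N]\setminus\{j\}$.

Two alignments give a linear relation with coefficient vector $v=re_k-re_{k'}+\sigma e_j-\sigma'e_{j'}$. If $k=k'$, then $v$ has at most two nonzero entries. So $v=0$ and the alignments agree. If $k\ne k'$, then $v_k-v_{k'}\ge2r-2>0$. So $v$ has full support and constant sign. As $N\ge3$, one of $j,j'$ lies outside $\{k,k'\}$. Then $v_k\ge r-1>0>1-r\ge v_{k'}$, a contradiction. This proves (a).

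For an aligned client and $l\in J(i)$, we have $\|g_i-\mu_l\|\le1=\|g_i-\mu_k\|$. Hence $\langle g_i,u_l\rangle\ge\langle g_i,u_k\rangle$. If $k=j$, then $g_i$ is a positive multiple of $u_j$, which forces $J(i)=\{j\}$. If $k\ne j$, put $\gamma=\langle u_j,u_k\rangle\in(-1,1)$. Since

$$(r+\sigma\gamma)^2-(r\gamma+\sigma)^2=(r^2-1)(1-\gamma^2)>0,$$

we get $\langle g_i,u_l\rangle>|\langle g_i,u_j\rangle|$ for all $l\in J(i)$. Thus $j\notin J(i)$, which proves (b). If $J(i)=[N]\setminus\{j\}$, the same inequality and $\lambda_j\le1/2$ give $\sum_l\lambda_l\langle g_i,u_l\rangle>0$. This is impossible, which proves (c).

*Step 2: a dual certificate.* Suppose that $\rho\le r$. Take optimal weights for the family $\{S_1,\dots,S_N\}$, and let $w_i$ be the client weights. Assign the weight of each hypothesis to one index $k$ representing it. Call the resulting weights $\omega_k$, with $\omega_k=0$ for unused indices. By Lemma 1, the linear form

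$$\ell_j(\xi,\nu)=\nu_j-\sum_iw_i\xi_i-\sum_k\omega_k\nu_k$$

is at most $r$ on the polyhedron

$$\Pi=\{(\xi,\nu)\in\mathbb R^U\times\mathbb R^N:\ |\nu_k-\xi_i|\le1\ (i\in S_k),\ \ |\nu_k-\bar\xi_{S_k}|\le b,\ \text{ for all }k\}.$$

Let $z=\sum_iw_ig_i+\sum_k\omega_k\mu_k$. Projecting all $g_i$ and $\mu_k$ onto $u_j$ gives a point of $\Pi$ at which $\ell_j=r-\langle z,u_j\rangle$. So every $\langle z,u_j\rangle$ is nonnegative. Their $\lambda$-average is zero, and hence

$$\langle z,u_j\rangle=0\qquad\text{for all }j.\tag{3}$$

The projected point therefore maximizes $\ell_j$ on $\Pi$. By linear programming duality, $\ell_j$ is a linear combination of the constraint forms active there. The constraint $|\nu_k-\xi_i|\le1$ is active exactly when $i$ has an alignment $(j,k,\pm1)$.

Write $j(i),k(i)$ for the indices in the unique alignment of $i$. There are then a matrix $K$ and numbers $c_i$ such that

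$$\ell_j=\sum_kK_{jk}(\nu_k-\bar\xi_{S_k})+\sum_{i:\,j(i)=j}c_i(\nu_{k(i)}-\xi_i)\qquad\text{for all }j.$$

For an unaligned client, set $c_i=0$ and choose any $j(i)$ and any $k(i)\in J(i)$. Comparing the coefficients of $\xi_i$ and of $\nu_k$ gives

$$\frac1mK\mathbf 1_{J(i)}=w_i\mathbf 1-c_ie_{j(i)},\qquad Ke_k=e_k-\omega_k\mathbf 1-\sum_{i:\,k(i)=k}c_ie_{j(i)}.\tag{4}$$

*Step 3: for every $j$, some client $i\notin S_j$ has $j(i)=j$ and $c_i\ne0$.* Suppose this fails for some $j$. By (b), every client with $j(i)=j$ and $c_i\ne0$ then has $k(i)=j$. So (4) gives $K_{jk}=-\omega_k$ for $k\ne j$, and

$$w_i=-\frac1m\sum_{k\in J(i)}\omega_k\qquad(i\in U\setminus S_j).$$

All weights are nonnegative. Hence $w_i=0$ outside $S_j$, and $\omega_k=0$ unless $S_k=S_j$.

If $\omega=0$, then (2) gives $\langle z,u_j\rangle>0$, contradicting (3). Otherwise put $z'=\sum_k\omega_k\mu_k$. By (2), $\langle g_i,z'\rangle>0$ for all $i\in S_j$. So $z'\neq0$ and $\langle z,z'\rangle\ge\|z'\|^2>0$, again contradicting (3).

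*Step 4: a Markov chain on the hypotheses.* Let $M$ be the matrix whose $k$-th column is $\frac1m\sum_{i:\,k(i)=k}\mathbf 1_{J(i)}$. Its $l$-th row sums to $|S_l|/m=1$, so $M$ is stochastic. Use a tilde for images in the quotient $\mathbb R^N/\mathbb R\mathbf 1$. By (4),

$$\tilde K(I-M)e_k=\tilde e_k\qquad\text{for all }k .$$

Thus $\tilde K$ and $I-M$ both have rank $N-1$. So $M$ has a unique stationary distribution $\pi$, and the range of $I-M$ is $\pi^\perp$. The map $\tilde K$ is injective on this range. Its kernel is therefore spanned by a vector $\beta$ with $\langle\pi,\beta\rangle=1$.

By (4), the vector $\mathbf 1_{J(i)}+mc_i(I-M)e_{j(i)}$ lies in this kernel. Pairing it with $\pi$ identifies the multiple of $\beta$:

$$\mathbf 1_{J(i)}=\pi(J(i))\,\beta+mc_i(M-I)e_{j(i)}.\tag{5}$$

Call $j$ *absorbing* if $M_{jj}=1$. In that case $\pi=e_j$ and $\beta_j=1$. So at most one index is absorbing.

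Now let $c_i\ne0$, and suppose that $j=j(i)$ is not absorbing and is not in $J(i)$. Coordinate $j$ of (5) reads $\pi(J(i))\beta_j=mc_i(1-M_{jj})$. So $\pi(J(i))>0$, and $\beta_j$ is nonzero with the sign of $c_i$. The other coordinates of (5) then show:

- (d) If $\beta_j<0$, then $\beta_l\ge0$ for all $l\ne j$.
- (e) If $\beta_j>0$, then $J(i)$ contains every $l\ne j$ with $\beta_l>0$.

By Step 3, this applies to every nonabsorbing $j$. Hence $\beta$ has no zero entry and at most one negative entry.

*Step 5: contradiction.* Choose two distinct indices that include the absorbing index and the negative index, where these exist. Their two $m$-sets share a client $i$.

If $c_i=0$, then (5) makes $\mathbf 1_{J(i)}$ a nonzero multiple of $\beta$. This gives $J(i)=[N]$, which is impossible. So $c_i\ne0$. Since $|J(i)|\ge2$, (b) gives $j=j(i)\notin J(i)$. Thus $j$ is not absorbing and $\beta_j>0$. By (e), $J(i)$ contains every other positive index. By the choice of $i$, it also contains any negative index. So $J(i)=[N]\setminus\{j\}$, contradicting (c). ∎

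**Parts (i) and (ii).** Let $\rho>1$. If $r_d\le1$, then $r_d<\rho$ trivially. Otherwise Lemma 2 gives the same inequality.

If instead $\rho\le1$, then Proposition 1 and Theorems 1 and 2 give

$$\rho\le\min\Big\{1,\frac{b+\theta}{1-\theta}\Big\}\le r_d\le\rho .$$

This proves the equivalence in (i). It also proves (ii), whose hypothesis says that $\frac{b+\theta}{1-\theta}\le1$.

Putting all weight on one hypothesis shows that $\rho\le2$. When $\rho>1$, Proposition 1 gives $\frac{b+\theta}{1-\theta}>1$, so $r_d\ge1$. Hence $\rho\le2r_d$ in all cases.

**Part (iii).** By (i), it suffices to find a family with $\rho(\mathcal P)>1$. In both cases below we partition the clients into sets $A,Z,C$. The family consists of $S_0=Z\cup C$ and some subsets of $A\cup Z$. We use a vector $y\in Y(\mathcal P)$ with

$$y=1-s\text{ on }A,\qquad y=1\text{ on }Z,\qquad y=1+s'\text{ on }C,\qquad y_{S_0}=2,\qquad y_S=0\ \ (S\ne S_0).$$

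Then $2\cdot\mathbf 1-y$ also lies in $Y(\mathcal P)$. Suppose that some weights $w$ have value at most $1$. These two vectors force $\langle w,y\rangle=1$. Consequently,

$$\langle w,p\rangle\le0\quad\text{whenever }y+\delta p\in Y(\mathcal P)\text{ for some }\delta>0.\tag{6}$$

*Case $b>0$.* Take $|A|=h$, $|C|=h-1$ and $|Z|=m-h+1$. For each $z\in Z$, include $S_z=(A\cup Z)\setminus\{z\}$. Since $b+2(h-1)/m>1$, we can choose $s,s'\in(0,2)$ with

$$|1-sh/m|<b,\qquad |1-s'(h-1)/m|<b .$$

Then $y\in Y(\mathcal P)$, and only the constraints on individual clients of $Z$ are tight.

Let $p^z$ equal $0$ on $Z\setminus\{z\}$ and at the coordinate $S_0$, and $1$ at every other coordinate. In $y+\delta p^z$, the reports on $Z$ lie in $[1,1+\delta]$. They are within $1$ of both explanations $\delta$ and $2$. Also $0\in I_{S_z}(y+\delta p^z)$ for small $\delta$, because $z\notin S_z$. So (6) applies to every $p^z$. This forces $w_{S_0}=1$. But then $\langle w,y\rangle=2$, a contradiction.

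*Case $b=0$.* Here $2(h-2)\ge m>h$. Take $|A|=h$, $|C|=h-2$ and $|Z|=m-h+2\le h$. Choose a surjection $j\mapsto z_j$ from $A$ onto $Z$. For each $j\in A$, include $S_j=(A\cup Z)\setminus\{j,z_j\}$. With $s=m/(h-1)<2$ and $s'=m/(h-2)\le2$, we have $y\in Y(\mathcal P)$.

Let $p^j$ equal $m$ at client $j$, $1$ at $z_j$, $-1/(h-2)$ on $C$, and $0$ at the other clients. Let each hypothesis coordinate be the mean over its clients. Then $p^j_{S_0}=p^j_{S_j}=0$, and $p^j_{S_k}\ge1$ for $k\in A\setminus\{j\}$. We check the constraints that can be tight at $y$.

- For $k\in A$ and $z\in Z\cap S_k$, the difference $y_z-y_{S_k}=1$ does not increase.
- For $z\in Z$, the difference $y_z-y_{S_0}=-1$ does not decrease.
- For $c\in C$, the difference $y_c-y_{S_0}\in(-1,1]$ decreases.

The coordinate $S_j$ stays at $0$, so (6) applies to every $p^j$. Hence $v=y-\mathbf 1+\sum_{j\in A}p^j$ satisfies $\langle w,v\rangle\le0$.

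However, $v$ equals $m-\frac m{h-1}>0$ on $A$, is at least $1$ on $Z$, and equals $\frac{m-h}{h-2}>0$ on $C$. Its hypothesis coordinates are means of these values. So $\langle w,v\rangle>0$, a contradiction. ∎

### B.4 Proof of Theorem 4

**Part (i).** Proposition 1 gives the upper bound. For the lower bound, let $\mathcal P$ contain all $m$-sets. For $S\in\mathcal P$, let $y^S$ equal $1$ on the clients of $S$, $3$ on the other clients, and $2$ at every hypothesis coordinate. Then $y^S\in Y(\mathcal P)$. The average of these vectors equals $1+2h/n$ at each client and $2$ at each hypothesis. Hence $\rho\ge1+2h/n$.

**Part (ii).** Theorem 2 gives $\mathsf B_1=1$. For the upper bound we recall Minsker's argument. Let $z$ minimize $\sum_i\|z-g_i\|$, let $\mu\in I_S(g)$, and suppose $D=\|z-\mu\|>1$. Move $z$ toward $\mu$ at unit speed. Each distance to a report in $S$ initially falls at rate at least $\sqrt{1-D^{-2}}$. Each other distance grows at rate at most $1$. Minimality gives $m\sqrt{1-D^{-2}}\le h$, so $D\le(1-\theta^2)^{-1/2}$.

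For the lower bound, put $k=\lceil n/h\rceil\ge3$, $t=1/(k-1)$ and $R=(1-t^2)^{-1/2}$. Let $u_1,\dots,u_k$ be the unit vertices of a regular simplex in $\mathbb R^{k-1}$, so that $\langle u_j,u_l\rangle=-t$ for $j\ne l$. Split the clients into $k$ groups of size at most $h$, and let group $l$ report $-tRu_l$. For $l\ne j$,

$$\|Ru_j+tRu_l\|^2=R^2(1-t^2)=1 .$$

So every $Ru_j$ belongs to $X(g)$, and $r_d\ge R$. Finally, $t\ge h/n$ in general, and $t=\theta$ when $h$ divides $n$.

**Part (iii).** Choose a client uniformly at random. Run $T$ steps of gradient descent on its reports with step $1/L$, and return the iterate with the smallest report. With probability $1-h/n$ the client is benign. Its gradient at the output then has norm at most $\sqrt{2L\Delta/T}$, and Assumption 2 gives the first claim.

For the second claim, let $N=n/h\ge4$. Split the clients into $N$ groups of size $h$, and let $\mathcal P$ consist of their complements. Use the $N$ vectors $y^S$ defined as in part (i). The two averages in (1) are $1+2/N$ and $2(N-1)/N\ge1+2/N$. So the construction of B.1 applies with exactly $N$ instances, for every positive $R'$ with $R<R'<1+2h/n$. On one of these instances the error is at least $R'$ with probability at least $1/N=h/n$. ∎
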